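\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathcal E}
\newcommand{\Lap}{\mathcal L}
\begin{document}

\title{\textbf{Time-varying Formation Tracking of Multiple Manipulators on Undirected Graphs within a Logarithm of the Minimum Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team that passes through a sequence of formations must complete each one before the next is commanded. This paper studies how the time needed grows with the team. We consider $n$ manipulators with joint speed limits on an undirected graph that connects them to a leader. The leader's motion is unknown, has bounded acceleration, and stays below the speed limit by a fixed margin. A memoryless relay law is given that uses no communication and no knowledge of the network, and that keeps speeds and accelerations bounded. For unit weights it achieves exact tracking in time $T^*+O(\log n)$, where $T^*$ is a lower bound for every controller obeying the speed limit, centralized or not. For at most $N$ manipulators and weights in $[1/N,1]$, the excess time is $O(\log N)$. This order is optimal among all laws that pass a common monotone memoryless feedback of the local position and velocity errors through the same speed limiter. In contrast, the usual power-type finite-time law with fixed gains needs polynomial time on a path. The upper bound is extended to uncertain dynamics with known bounds, using one internal state per joint, and a weaker form of it to undirected graphs that switch with logarithmic dwell time.
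\end{abstract}

\section{Introduction}

Time-varying formations let a group of robots adapt its shape to its task while following a leader. Ge, Guan, Yang, Li and Wang \cite{Ge} formulated this problem for multiple manipulator systems (MMSs) as the exact tracking of a switching sequence of formations. They solved it on undirected graphs by combining inverse dynamics, a power-type feedback and a sliding-mode estimator. Their formulation assumes that the interval between switches exceeds the settling time, which they do not estimate. This assumption decides whether the scheme is usable in a large team. As shown in Section 4, on a path of $n$ manipulators their law needs an interval that grows like a power of $n$, even if no joint has to move more than one unit.

For first-order agents the dependence on the network can be removed. Feeding back the sign of the summed local error gives a settling time bound independent of the graph \cite{Cortes,Gomez}; see \cite{Purswani} for a recent graph-independent bound for kinematic formations. Sliding-mode estimators \cite{CRM} bring this mechanism to mechanical systems, but the robots must then transmit their estimates.

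Less is known when robots with bounded acceleration can only sense one another. Finite-time convergence of second-order networks has been proved for power-type laws \cite{WangHong,Du,WLS} and for networked versions \cite{Pilloni} of the twisting algorithm \cite{Levant}. A general Lyapunov theory for higher-order sliding modes on networks is given in \cite{Aldana}. Asymptotic results cover unknown leaders \cite{CaoRen} and velocity and input constraints \cite{Fu}, and a graph-independent rate can be imposed by time-dependent feedback \cite{Macellari}. To our knowledge, no bounded, time-invariant, communication-free law has been shown to settle exactly within a logarithm of the minimum time, and no corresponding lower bound has been given.

This paper proves both. The contributions are as follows.

i) Consider an undirected graph connected to a leader that has bounded acceleration and is uniformly slower than the speed limit. A memoryless relay law with network-independent gains keeps the largest tracking error within a logarithmic term of the least value allowed by the speed limit, at every instant. It settles exactly within an additive logarithmic term of the minimum time (Theorem \ref{t1}).

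ii) On weighted undirected graphs, the logarithm cannot be improved by any common monotone memoryless feedback followed by the same speed limiter. This remains true if the feedback is tuned to the network size and the range of weights, and if a constant factor over the minimum time is allowed (Theorem \ref{t2}).

iii) Quantitative dwell times follow for switching formations and switching undirected graphs. The results also hold with bounded torque for uncertain manipulators with known bounds (Corollaries \ref{c1}--\ref{c3}).

Section 2 states the problem. Section 3 presents the control law and the two bounds. Section 4 gives analytical examples, and Section 5 concludes.

\section{Preliminaries}

\subsection{System formulation}

As in \cite{Ge}, manipulator $i\in\{1,\dots,n\}$ obeys
\begin{equation}\label{EL}
\mathcal H_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^m,
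\end{equation}
where $\mathcal H_i$ is symmetric positive definite. Every joint has the speed limit $\bar v>0$. The leader satisfies $\dot x_0=v_0$, $\dot v_0=a_0$, with $a_0$ measurable. We also write $q_0=x_0$.

The interaction weights are $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, and $p_i\ge0$ is the weight with which manipulator $i$ senses the leader. For the analysis we regard the leader as node $0$ and put $w_{i0}=w_{0i}=p_i$. For $y\in\mathbb R^{n+1}$ and $0\le i\le n$, define
\[
d_i=\sum_{j=0}^nw_{ij},\qquad(\Lap y)_i=\sum_{j=0}^nw_{ij}(y_i-y_j),\qquad
\E(y)=y^T\Lap y=\frac12\sum_{i,j=0}^nw_{ij}(y_i-y_j)^2 .
\]
Let $\mathcal M$ be $\Lap$ with row and column $0$ deleted. We use two assumptions.

\medskip
\noindent\emph{\textbf{A1)} The graph is undirected, and every manipulator is joined to the leader by a path.}

\noindent\emph{\textbf{A2)} For known constants $\nu\in(0,\bar v]$ and $\bar a\ge0$, we have $\|v_0(t)\|_\infty\le\bar v-\nu$ and $\|a_0(t)\|_\infty\le\bar a$. Initially, $\|\dot q_i\|_\infty\le\bar v$ for all $i$.}
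\medskip

Under A1, $\mathcal M$ is positive definite. The graph will enter the upper bounds only through
\[
\kappa=R\sum_{i=0}^nd_i,\qquad R=\max_{1\le i\le n}(\mathcal M^{-1})_{ii}.
\]

\begin{lemma}\label{l1}
Under A1, every $y\in\mathbb R^{n+1}$ satisfies
\[
\max_i|y_i-y_0|^2\le R\,\E(y),\qquad\E(y)\le R\Big(\sum_{i=1}^n|(\Lap y)_i|\Big)^2 .
\]
Moreover $2\le\kappa\le2n^3w_{\max}/w_{\min}$, where $w_{\max}$ and $w_{\min}$ are the largest and smallest nonzero weights, including the $p_i$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $(\mathcal M^{-1})_{ii}$ is the maximum of $|y_i-y_0|^2/\E(y)$ over nonconstant $y$. This gives the first inequality. The second follows from it and from $\E(y)=\sum_{i\ge1}(y_i-y_0)(\Lap y)_i$. Testing with the $i$th unit vector gives $R\ge1/d_i$. Summing along a path to the leader gives $R\le n/w_{\min}$. Finally, $2d_i\le\sum_jd_j\le2n^2w_{\max}$ for every $i$.
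\end{proof}

\subsection{Problem statement}

The formation changes at times $t_0<t_1<\cdots$. On $[t_l,t_{l+1})$ it is given by offsets $\eta_{l1},\dots,\eta_{ln}\in\mathbb R^m$ with zero sum. Put
\[
\bar q_i=q_i-\eta_{li}-x_0,\qquad\bar q_0=0,\qquad D(t)=\max_i\|\bar q_i(t)\|_\infty .
\]
When $D$ vanishes on an interval, the formation is attained, all velocities equal $v_0$, and the centroid equals $x_0$. This is time-varying formation tracking in the sense of \cite{Ge}. Manipulator $i$ knows the offsets and its own state. From relative measurements it forms
\[
e_i=\sum_{j=0}^nw_{ij}(\bar q_i-\bar q_j),\qquad\dot e_i=\sum_{j=0}^nw_{ij}(\dot q_i-\dot q_j).
\]

To study one transition, we hold the $l$th formation for all $t\ge t_l$. The \emph{settling time} $T\in[0,\infty]$ is the least time such that $D(t)=0$ for all $t\ge t_l+T$. Every motion obeying the speed limit satisfies
\begin{equation}\label{rho}
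D(t)\ge\rho(t):=\Big[\max_{1\le i\le n}\|q_i(t_l)-\eta_{li}-x_0(t)\|_\infty-\bar v(t-t_l)\Big]^+,
\end{equation}
where $y^\pm=\max\{\pm y,0\}$. Hence
\[
T\ge T^*:=\min\{t\ge0:\rho(t_l+t)=0\},
\]
even for a centralized controller that knows the leader's future. By A2,
\begin{equation}\label{rhoD}
\rho(t)\le[D(t_l)-\nu(t-t_l)]^+,\qquad T^*\le D(t_l)/\nu .
\end{equation}
The \textbf{control objective} is to make the excess $T-T^*$ small, uniformly over initial states and leader motions.

\subsection{Discontinuous feedback and finite-time stability}

For a locally bounded $F:\mathbb R^2\to\mathbb R$, we allow $F$ to take, at each point, any value in the closed convex hull of its value and its limit values there. In particular, $\sgn(0)$ may be any number in $[-1,1]$. The resulting differential inclusions below have solutions for all forward time, and these include the Filippov solutions \cite{Filippov}. All our bounds hold for \emph{every} solution.

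Differential relations are understood almost everywhere. We use two standard facts. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. If $\Omega\ge0$ is absolutely continuous and $\dot\Omega\le-c\,\Omega^{2/3}$ with $c>0$, then $\Omega$ vanishes after time $3\Omega(0)^{1/3}/c$.

\section{Time-varying formation tracking of multiple manipulators}

Fix $\lambda>0$ and define the speed limiter
\[
\Pi_v(u)=\min\big\{\lambda(\bar v-v),\ \max\{-\lambda(\bar v+v),\,u\}\big\}.
\]
This is the usual barrier-function filter \cite{Ames} for the constraint $|v|\le\bar v$. We consider the inverse dynamics laws
\begin{equation}\label{law}
\tau_i=\mathcal H_i(q_i)\,\Pi_{\dot q_i}\big(F(e_i,\dot e_i)\big)+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i),
\end{equation}
where $F$ and $\Pi$ act joint by joint. The closed loop is
\begin{equation}\label{loop}
\ddot q_i=\Pi_{\dot q_i}\big(F(e_i,\dot e_i)\big).
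\end{equation}
For every $F$, it preserves $\|\dot q_i\|_\infty\le\bar v$ and hence gives $\|\ddot q_i\|_\infty\le2\lambda\bar v$. We propose
\begin{equation}\label{relay}
F(e,\dot e)=-\lambda\Big(\bar v+\frac\nu4\Big)\sgn(e)-\lambda\Big(\bar v-\frac\nu4\Big)\sgn(\dot e+\lambda e).
\end{equation}

\begin{remark}
The feedback (\ref{relay}) uses only two signs per joint. Near the origin it behaves like the twisting algorithm \cite{Levant}, and its second term is a linear-surface relay of the kind used in \cite{CaoRen}. It is important that the slope of this surface equals the rate $\lambda$ of the limiter.
\end{remark}

\begin{theorem}\label{t1}
Suppose that A1 and A2 hold and that $\lambda\ge80\bar a\bar v/\nu^2$. Apply (\ref{law}) and (\ref{relay}) to (\ref{EL}). Then every solution satisfies
\begin{equation}\label{env}
\rho(t)\le D(t)\le\rho(t)+\frac{2\bar v}{\lambda}\ln(10\kappa),\qquad t\ge t_l,
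\end{equation}
and
\begin{equation}\label{time}
T^*\le T\le T^*+\frac{C_0}{\lambda}\ln\kappa,
\end{equation}
where $C_0$ depends only on $\nu/\bar v$. For unit weights, $\ln\kappa\le\ln(2n^3)$.
\end{theorem}

\begin{proof}
After a normalization, the proof has three steps. An exponentially weighted energy gives (\ref{env}). A second energy then gives decay at a rate independent of the graph. A local argument gives exact convergence.

The joints decouple, so we treat one of them. Set $t_l=0$. Measure time in units of $1/\lambda$ and length in units of $2\bar v/\lambda$. Then
\[
\lambda=1,\qquad\bar v=\tfrac12,\qquad0<\nu\le\tfrac12,\qquad\bar a\le\nu^2/40 .
\]
Multiplying all weights by a positive constant changes neither (\ref{relay}) nor $\kappa$. We may therefore assume $R=1$ and $\sum_id_i=\kappa$. Below, $c$ and $C$ denote positive constants depending only on $\nu$.

For $0\le i\le n$, put $e_i=(\Lap\bar q)_i$ and
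\[
s_i=\dot q_i+\tfrac12,\quad u_i=\dot s_i,\quad r_i=s_i+u_i,\quad\xi_i=\bar q_i+s_i-s_0,\quad\zeta_i=e_i+\dot e_i .
\]
Then $\xi_0=0$, $\dot\xi_i=r_i-r_0$, $\dot e=\Lap s$, $\zeta=\Lap\xi$ and $e_0=-\sum_{i\ge1}e_i$. The limiter and A2 give
\begin{equation}\label{ranges}
s_i,r_i\in[0,1],\qquad|u_i|\le1,\qquad s_0\in[\nu,1-\nu],\qquad r_0\in[\tfrac\nu2,1-\tfrac\nu2].
\end{equation}

For $i\ge1$, let $\sigma_i$ be the sign of $e_i$. Let $\chi_i=1$ if $e_i<0$ and $\chi_i=0$ otherwise. Put $b_i=|s_i-\chi_i|$ and $\phi(b)=(b-\nu/2)^+$. When $e_i\ne0$, the closed loop reads
\begin{equation}\label{cases}
\sigma_iu_i=\begin{cases}-b_i,&\sigma_i\zeta_i>0,\\-\min\{b_i,\nu/2\},&\sigma_i\zeta_i<0,\end{cases}
\end{equation}
and $\sigma_iu_i$ lies between these values when $\zeta_i=0$. Since $r_i-\chi_i=\sigma_i(b_i+\sigma_iu_i)$, it follows that
\begin{equation}\label{Q}
(r_i-\chi_i)\zeta_i=-Q_i,\qquad Q_i:=\phi(b_i)(\sigma_i\zeta_i)^-\ge0 .
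\end{equation}
Almost everywhere on $\{e_i=0\}$ we have $\dot e_i=\zeta_i=0$, so (\ref{Q}) holds there too. We also have
\begin{equation}\label{eminus}
\frac{d}{dt}e_i^-=-\chi_i\dot e_i=-\chi_i\zeta_i-e_i^- .
\end{equation}

\emph{Step 1: the error envelope.} Put $G_i=\exp(\xi_i/2)$, so that $G_0=1$, and define
\[
W_1=2\E(G)+\sum_{i=1}^nG_i^2e_i^- .
\]
Using $\dot G_i=\frac12(r_i-r_0)G_i$ and (\ref{eminus}), we obtain
\[
\dot W_1=-r_0W_1+2\sum_{i=0}^nr_iG_i(\Lap G)_i+\sum_{i=1}^nG_i^2\big[(r_i-1)e_i^--\chi_i\zeta_i\big].
\]
Convexity of the exponential gives $G_i-G_j\le\frac12G_i(\xi_i-\xi_j)$. Hence $2G_i(\Lap G)_i\le G_i^2\zeta_i$. Because $0\le r_i\le1$, the contribution of each $i\ge1$ to the two sums is at most
\[
G_i^2\big[(r_i-\chi_i)\zeta_i+(r_i-1)e_i^-\big]\le0
\]
by (\ref{Q}). At the leader, $2(\Lap G)_0\le\zeta_0$ and also $2(\Lap G)_0\le2d_0\le\kappa$. Therefore
\begin{equation}\label{key}
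\dot W_1\le r_0\big(\min\{\kappa,\zeta_0\}-W_1\big).
\end{equation}

Let $D_1=\max_{0\le j\le n}\bar q_j(0)$ and $B=D_1+1-s_0(0)$. At time $0$,
\[
\xi_i\le B-(D_1-\bar q_i),\qquad e_i^-\le d_i(D_1-\bar q_i).
\]
Since $y\exp(-y)\le1/2$ for $y\ge0$, these give $W_1(0)\le\frac32\kappa\exp(B)$. Furthermore,
\[
B-\int_0^tr_0=D_1+x_0(0)-x_0(t)-\tfrac t2+1-s_0(t)\le\rho(t)+1-s_0(t).
\]
Integrating (\ref{key}) now yields
\begin{equation}\label{Wbound}
W_1(t)\le\kappa+W_1(0)\exp\Big(-\int_0^tr_0\Big)\le\tfrac52\kappa\exp\big(\rho(t)+1-s_0(t)\big).
\end{equation}
By Lemma \ref{l1}, $G_i\le1+\sqrt{W_1/2}$, so $\exp(\xi_i)\le2+W_1$. Using $\kappa\ge2$ and $\xi_i\ge\bar q_i-s_0$, we conclude that
\[
\bar q_i(t)\le\rho(t)+1+\ln(\tfrac72\kappa)\le\rho(t)+\ln(10\kappa).
\]

The closed loop is invariant under reversing the signs of all positions and offsets. This replaces $(\xi,e,s,r)$ by $(-\xi,-e,1-s,1-r)$. Let $W_2$ be the function $W_1$ of the reflected solution. The same argument bounds $-\bar q_i$. Together with (\ref{rho}), this proves (\ref{env}).

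\emph{Step 2: decay at a graph-independent rate.} Let $\omega(y)=\min\{\phi(y),\phi(1-y)\}$. With sums over $1\le i\le n$, define
\begin{gather*}
P=\sum|e_i|,\qquad K=\E(s),\qquad Y=\sum\omega(s_i)|\dot e_i|,\qquad Q=\sum Q_i,\\
\Psi=\sum(e_i^-+s_0e_i),\qquad X=\sum(s_i-s_0)e_i,\\
S=\sum\big(\phi(s_i)e_i^++\phi(1-s_i)e_i^-\big)=\sum\phi(b_i)|e_i| .
\end{gather*}
By (\ref{ranges}), $\nu P\le\Psi\le P$, $|X|\le P$ and $0\le S\le P$. Hence the function
\[
V=\tfrac12\E(\xi)+\Psi-\tfrac{\nu}{10}(S+X)
\]
satisfies
\begin{equation}\label{Vsize}
\tfrac12\E(\xi)+\tfrac\nu2P\le V\le\tfrac12\E(\xi)+2P .
\end{equation}

We differentiate its terms. Since $\frac{d}{dt}\frac12\E(\xi)=\sum\zeta_i(r_i-s_0-u_0)$, equations (\ref{Q}) and (\ref{eminus}) give
\begin{equation}\label{d1}
\frac{d}{dt}\Big(\tfrac12\E(\xi)+\Psi\Big)=-Q-\Psi+u_0\dot e_0 .
\end{equation}
Next,
\begin{equation}\label{d2}
\dot X=K+\sum(u_i-u_0)e_i\ge K-2P .
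\end{equation}
When $e_i\ne0$ we have $\sigma_i\dot e_i=\sigma_i\zeta_i-|e_i|$, and so
\[
\sigma_i\dot e_i=|\dot e_i|-2(\sigma_i\dot e_i)^-\ge|\dot e_i|-2(\sigma_i\zeta_i)^--2|e_i| .
\]
There we also have $|\frac{d}{dt}\phi(b_i)|\le1$ and $\omega(s_i)\le\phi(b_i)\le1$. Almost everywhere on $\{e_i=0\}$, the $i$th terms of $\dot S$, $Y$, $Q$ and $P$ vanish. Thus
\begin{equation}\label{d3}
\dot S\ge Y-2Q-3P .
\end{equation}

It remains to control $\dot e_0$. Since $\omega$ is $1$-Lipschitz,
\[
\Big|\sum_{i=0}^n\omega(s_i)\dot e_i\Big|=\frac12\Big|\sum_{i,j=0}^nw_{ij}\big(\omega(s_i)-\omega(s_j)\big)(s_i-s_j)\Big|\le K .
\]
As $\omega(s_0)\ge\nu/2$, this implies
\begin{equation}\label{d4}
|\dot e_0|\le\tfrac2\nu(K+Y),\qquad|\zeta_0|\le\tfrac2\nu(P+K+Y).
\end{equation}
Combining (\ref{d1})--(\ref{d4}) with $|u_0|\le\nu^2/40$ gives
\begin{equation}\label{Vdot}
\dot V\le-\tfrac{\nu}{20}(P+K+Y).
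\end{equation}

Put $W=W_1+W_2$. For all real $y,z$,
\[
\big(\exp\tfrac y2-\exp\tfrac z2\big)^2+\big(\exp\tfrac{-y}2-\exp\tfrac{-z}2\big)^2\ge8\sinh^2\tfrac{y-z}4\ge\tfrac12(y-z)^2 .
\]
Therefore $W\ge\E(\xi)$ and $V\le W/2+2P$. By (\ref{key}), its reflection and (\ref{ranges}),
\[
\dot W\le-\tfrac\nu2W+(2r_0-1)\zeta_0\le-\tfrac\nu2W+|\zeta_0| .
\]
For $Z=W+80\nu^{-2}V$, inequalities (\ref{d4}) and (\ref{Vdot}) now yield
\[
\dot Z\le-\tfrac\nu2W-\tfrac2\nu P\le-cZ .
\]
At $t=T^*$ we have $\rho=0$. There, (\ref{Wbound}) and its reflection give $W\le14\kappa$, and (\ref{env}) gives $P\le2\kappa\ln(10\kappa)$. Consequently
\begin{equation}\label{decay}
V(t)\le C\kappa^2\exp\big(-c(t-T^*)\big),\qquad t\ge T^* .
\end{equation}

\emph{Step 3: exact convergence.} Lemma \ref{l1} gives
\[
\E(\bar q)\le P^2,\qquad|s_i-s_0|\le\sqrt K\le\sum_{j=1}^n|\dot e_j| .
\]
In particular $K\le2\E(\xi)+2P^2$ and $\E(\xi)\le2K+2P^2$. By (\ref{Vsize}), there is $V_*>0$, depending only on $\nu$, such that $V\le V_*$ implies
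\[
P\le1,\qquad\sqrt K\le\nu/4,\qquad c(K+P)\le V\le C(K+P).
\]
By (\ref{decay}), (\ref{Vdot}) and $\kappa\ge2$, we have $V\le V_*$ for all $t\ge T^*+C\ln\kappa$.

From then on, $\min\{s_i,1-s_i\}\ge3\nu/4$. Hence $\omega(s_i)\ge\nu/4$ and $Y\ge\frac\nu4\sqrt K$. By (\ref{cases}), $\sigma_iu_i\le-\nu/2$ whenever $e_i\ne0$. From (\ref{Vdot}) and the identity in (\ref{d2}) we get
\[
\dot V\le-c\sqrt K,\qquad\dot X\le K-\tfrac\nu4P,\qquad|X|\le\sqrt K\,P\le CV^{3/2}.
\]
Let $\Omega=V^{3/2}+\mu X$. If $\mu>0$ is small enough, depending only on $\nu$, then $\frac12V^{3/2}\le\Omega\le2V^{3/2}$ and
\[
\dot\Omega\le-cK+\mu K-\tfrac{\mu\nu}4P\le-c'\,\Omega^{2/3}
\]
for some $c'>0$ depending only on $\nu$. So $V$ vanishes within a further time $C$ and remains zero. Then $e_i=0$ for all $i$, and $\bar q=0$ because $\mathcal M$ is invertible. Restoring the units proves (\ref{time}).
\end{proof}

\begin{remark}
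Exponentially weighted energies are a classical tool for heat kernel bounds \cite{Davies}. Step 1 differs in that the limiter makes $r_i$ nonnegative. Convexity then removes the error terms that the weight would otherwise create. Step 3 adapts the standard energy and cross-term analysis of the twisting algorithm \cite{Orlov,SFM}.
\end{remark}

We next show that the logarithm is necessary. Call $F:\mathbb R^2\to\mathbb R$ \emph{monotone} if it is nonincreasing in each argument and $F(0,0)=0$. Physically, it has nonnegative stiffness and damping. No continuity is required. The class contains (\ref{relay}), linear and saturated PD feedback, the twisting law, and the terminal sliding law $-k\sgn(\dot e+k'|e|^{1/2}\sgn e)$ with $k,k'>0$. It also contains the power-type feedback of \cite{Ge} with nondecreasing scalar shaping functions.

\begin{theorem}\label{t2}
For each $A\ge1$ there are $c_0>0$ and $N_0$, depending only on $A$, with the following property. Let $N\ge N_0$, and let $F$ be any monotone feedback, possibly depending on $N$. Then there exist a graph satisfying A1, with $n\le N$ and nonzero weights in $[1/N,1]$, and an initial state satisfying A2, with the leader at rest, such that every solution of (\ref{loop}) has
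\[
T\ge A\,T^*+\frac{c_0}{\lambda}\ln N .
\]
\end{theorem}

The idea is a dichotomy. A feedback that brakes early at many scales is slow for a single robot. One that brakes late at many scales passes a stop slowly along a chain.

Again it suffices to treat one joint, with $\lambda=1$ and $\bar v=1/2$. We do not rescale the weights. Put $\delta=1/(16A)$. Given $f\ge0$, call a number $w>0$ \emph{late} if
\[
F(\delta^2w,-4\delta w)\le f,
\]
and \emph{early} otherwise.

\begin{lemma}\label{l2}
Let $F$ be monotone and let the leader be at rest. Divide the manipulators into nonempty layers $1,\dots,\ell$, and let $0\le f\le1/(2\ell^2)$. Suppose that each manipulator in a layer $k\ge2$ senses only layers $k-1$ and $k+1$. Suppose that its total weight toward layer $k-1$ is a late number $w_k$, and that its total weight toward layer $k+1$ is at most $w_k/4$. The weights need not be symmetric. If layer $k$ starts with $\bar q_i=4k\delta^2$ and $\dot q_i=-1/2$ for each $k$, then
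\[
T\ge(\ell-1)\delta=A\,T^*+(\ell/2-1)\delta .
\]
\end{lemma}

\begin{proof}
For $i$ in layer $k$, let $z_i=\bar q_i-4k\delta^2+t/2$. Then $z_i(0)=s_i(0)=0$, $\dot z_i=s_i\ge0$ and $\dot s_i\le1$. We prove by induction on $k\le\ell$ that $\dot s_i\le f$ on $[0,(k-1)\delta]$ for all $i$ in layers $k,\dots,\ell$. The case $k=1$ is trivial.

Assume the claim for some $k<\ell$. On $[0,k\delta]$, every $i$ in layers $k,\dots,\ell$ then satisfies
\[
0\le s_i\le f\ell\delta+\delta\le2\delta,\qquad0\le z_i\le\tfrac12f\ell^2\delta^2+\tfrac12\delta^2\le\delta^2 .
\]
On this interval, each $i$ in a layer $j\ge k+1$ therefore has
\[
e_i\ge3\delta^2w_j-\tfrac54\delta^2w_j>\delta^2w_j,\qquad\dot e_i\ge-\tfrac52\delta w_j>-4\delta w_j .
\]
By monotonicity, $F\le f$ in a neighborhood of $(e_i,\dot e_i)$. Since $\Pi_v(u)\le u^+$ for $|v|\le\bar v$, we get $\dot s_i\le f$. This completes the induction.

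In the last layer, $s_i\le f\ell\delta<1/2$ up to time $(\ell-1)\delta$. That layer is thus still moving, so $T\ge(\ell-1)\delta$. Finally, $T^*=8\ell\delta^2=\ell\delta/(2A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $J=\lfloor\frac13\log_4N\rfloor$ and $f=1/(2J^2)$. Consider the $J$ numbers $4^k/N$, $0\le k<J$. They lie in $[N^{-1},N^{-2/3}]$.

Suppose first that $\ell\ge J/2$ of them are late. Use these, in decreasing order, as the edge weights of an undirected path that starts at the leader. Lemma \ref{l2} gives $T\ge AT^*+(J/4-1)\delta$.

Otherwise more than $J/2$ of them are early. Let $w_*$ be the largest early one. Take one manipulator with $p_1=1$, write $y=\bar q_1=e_1$, and start it at rest at $y=\delta^2w_*/2$. If $y$ never vanishes, then $T=\infty$. Otherwise consider the motion before its first zero. Since $F\le0$ on $\{y>0,\dot y>0\}$, we have $\dot y\le0$. For each early $w$, monotonicity and $f\le1/2$ give
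\begin{equation}\label{brake}
\ddot y\ge f\qquad\text{whenever }y<\delta^2w\text{ and }\dot y<-4\delta w .
\end{equation}
Taking $w=w_*$ shows that $|\dot y|\le4\delta w_*$ throughout. For large $N$, the distance needed to stop from this speed at deceleration $f$ is at most
\[
\frac{8\delta^2w_*^2}{f}\le16J^2\delta^2N^{-4/3}<\frac{\delta^2}{2N}\le\frac{\delta^2w}{2}.
\]
By (\ref{brake}), it follows for every early $w$ in our list that $|\dot y|\le4\delta w$ once $y\le\delta^2w/2$. Crossing $[\delta^2w/4,\delta^2w/2]$ therefore takes at least $\delta/16$. These intervals are disjoint, so $T\ge J\delta/32$. On the other hand, $AT^*=A\delta^2w_*\le\delta/16$.

In both cases $T\ge AT^*+c_0\ln N$ for large $N$.
\end{proof}

\begin{remark}
For the graphs in Theorem \ref{t2}, Lemma \ref{l1} gives $\kappa\le2N^4$. So, for fixed parameters as in Theorem \ref{t1}, the least worst-case excess over monotone feedbacks in (\ref{loop}) is $\Theta(\log N)$. The single feedback (\ref{relay}) attains this order for all $N$.

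The gap is not caused by ignoring the acceleration limit in $T^*$. If each manipulator could sense the leader directly, Theorem \ref{t1} with $n=1$ would give $T\le T^*+C_0\lambda^{-1}\ln2$ under the same limits.
\end{remark}

Theorem \ref{t1} turns the switching-interval assumption of \cite{Ge} into a quantitative condition.

\begin{corollary}\label{c1}
Under the hypotheses of Theorem \ref{t1}, suppose that $D(t_0)\le\bar D$ and $\|\eta_{l+1,i}-\eta_{li}\|_\infty\le\bar D$ for all $l$ and $i$. If
\[
t_{l+1}-t_l>\bar D/\nu+C_0\lambda^{-1}\ln\kappa\qquad\text{for all }l,
\]
then every formation is tracked exactly before the next switch.
\end{corollary}

\begin{proof}
If $D(t_l)\le\bar D$, then (\ref{rhoD}) and (\ref{time}) show that the team settles before $t_{l+1}$. Hence $D(t_{l+1})\le\bar D$, and the claim follows by induction.
\end{proof}

The graph may also switch.

\begin{corollary}\label{c2}
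Keep A2 and the control law of Theorem \ref{t1}. Let the graph switch among graphs that satisfy A1 and $\kappa\le\bar\kappa$, and put
\[
\theta=\lambda^{-1}\max\big\{C_0\ln\bar\kappa,\ (2\bar v/\nu)\ln(10\bar\kappa)\big\}.
\]
If graph switches are at least $2\theta$ apart, then $T\le2D(t_l)/\nu+5\theta$.
\end{corollary}

\begin{proof}
By (\ref{Vdot}), a settled team stays settled under every graph. Let $\pi_0=t_l$, and let $\pi_1<\pi_2<\cdots$ be the later graph switches. Put $y_j=D(\pi_j)/\nu$. By (\ref{rhoD}) and (\ref{env}),
\[
y_{j+1}\le[y_j-(\pi_{j+1}-\pi_j)]^++\theta .
\]
Whenever $y_{j+1}>\theta$, the bracket is positive. In that case, passing from $j$ to $j+1$ increases $\pi_j+2y_j$ by at most $2\theta$ if $j=0$, and does not increase it if $j\ge1$. Hence there is a largest $k\ge0$ such that $y_1,\dots,y_k>\theta$, and $\pi_k+2y_k\le t_l+2y_0+2\theta$.

By (\ref{time}), the team settles by time $\pi_k+y_k+\theta$ unless a switch comes first. If one does, then $y_{k+1}\le\theta$. The team then settles within the next $2\theta$, during which the graph is constant.
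\end{proof}

Since speeds and accelerations are bounded in advance, the model can be removed from the controller by the integral sliding-mode construction of \cite{UtkinShi}.

\begin{corollary}\label{c3}
Let (\ref{EL}) be unknown, with a disturbance $\Delta_i(t)$ added to its right side. Suppose that $\dot{\mathcal H}_i-2\mathcal C_i$ is skew-symmetric, and that a known constant $\beta_i$ satisfies
\[
\|\mathcal H_i(q)u+\mathcal C_i(q,\dot q)y+g_i(q)-\Delta_i(t)\|_\infty\le\beta_i
\]
for all $q$ and $t$, whenever $\|u\|_\infty\le2\lambda\bar v$, $\|y\|_\infty\le\bar v$ and $\|\dot q\|_\infty\le2\bar v$. With $F$ given by (\ref{relay}), replace (\ref{law}) by
\[
\tau_i=-\beta_i\sgn(\dot q_i-y_i),\qquad\dot y_i=\Pi_{y_i}\big(F(e_i,\dot e_i)\big),\qquad y_i(t_0)=\dot q_i(t_0).
\]
Then Theorem \ref{t1} and Corollaries \ref{c1} and \ref{c2} remain valid, and $\|\tau_i\|_\infty\le\beta_i$.
\end{corollary}

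\begin{proof}
The limiter gives $\|y_i\|_\infty\le\bar v$ and $\|\dot y_i\|_\infty\le2\lambda\bar v$. Put $z_i=\dot q_i-y_i$. As long as $\|\dot q_i\|_\infty\le2\bar v$,
\[
\frac{d}{dt}\,\tfrac12z_i^T\mathcal H_iz_i=z_i^T(\tau_i+\Delta_i-\mathcal H_i\dot y_i-\mathcal C_iy_i-g_i)\le0 .
\]
Since $z_i(t_0)=0$, continuity gives $z_i\equiv0$. So $q$ solves (\ref{loop}).
\end{proof}

\begin{remark}
Unlike \cite{Ge}, these results need no transmitted estimates and no bound on the leader's jerk. In exchange, the leader's speed and acceleration must be bounded, and the torque is discontinuous. Measurements are assumed exact and continuous in time, and the constants have not been optimized. Theorem \ref{t2} concerns laws of the form (\ref{loop}) only. It does not cover memory, clocks, communication, or other uses of a robot's own velocity.
\end{remark}

\section{Examples}

Because the results concern growth in $n$, we illustrate them with proved examples instead of simulations. All weights are one, $m=1$, and the leader is at rest.

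\begin{example}[The power-type law on a path]
Take the undirected path $0,1,\dots,n$, for which $\kappa=2n^2$. Let $\varepsilon=2/(n(n+1))$, and start from rest with
\[
\bar q_i-\bar q_{i-1}=\varepsilon(n-i+1).
\]
Then $e_i=\varepsilon$ and $i/n\le\bar q_i\le1$ for all $i\ge1$. Under (\ref{law}) and (\ref{relay}), Theorem \ref{t1} gives
\[
T\le1/\bar v+C_0\lambda^{-1}\ln(2n^2).
\]

Now apply the law of \cite{Ge} with its estimator already converged. Its closed loop is $\ddot{\bar q}_i=-f_1(e_i)-f_2(\dot e_i)$, where
\[
f_k(y)=\varphi_k(|y|^{\alpha_k}\sgn y),\qquad0<\alpha_1<1,\qquad\alpha_2=\frac{2\alpha_1}{1+\alpha_1}.
\]
Let each $\varphi_k$ be a fixed positive multiple of the identity, the saturation or $\tanh$, the choices suggested there. We claim that $T\ge c\,n^{\alpha_1}$, with $c>0$ independent of $n$.

Put $\Phi(y)=\int_0^yf_1$. The energy $\sum_{i\ge1}\Phi(e_i)+\frac12\E(\dot{\bar q})$ starts at no more than $n\varepsilon f_1(\varepsilon)$. Its derivative is $-\sum_{i\ge1}\dot e_if_2(\dot e_i)$. Concavity of $f_1$ on $[0,\infty)$ gives $yf_1(y)\le2\Phi(y)$. Separating the cases $|y|\le\varepsilon$ and $|y|>\varepsilon$, we get
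\[
|f_1(y)|\le f_1(\varepsilon)+2\Phi(y)/\varepsilon,\qquad|f_2(y)|\le f_2(\varepsilon)+yf_2(y)/\varepsilon .
\]
Consequently
\[
\frac1n\sum_{i=1}^n|\dot{\bar q}_i(t)|\le\big(3f_1(\varepsilon)+f_2(\varepsilon)\big)t+f_1(\varepsilon)\le C\varepsilon^{\alpha_1}(t+1).
\]
The mean error must fall by at least $1/2$. So $C\varepsilon^{\alpha_1}(T^2+T)\ge1/2$, which proves the claim. Two such paths with opposite initial errors represent a switch between zero-sum formations.
\end{example}

\begin{example}[Sharpness for unit weights]
Take the complete $4$-ary tree with $\ell$ levels, and pin every leaf. Number the layers from the leaves to the root. The feedback (\ref{relay}) is negative whenever $e>0$, so every $w$ is late with $f=0$. Lemma \ref{l2} applies with $w_k=4$ and $A=1$. For the initial state given there,
\[
T\ge T^*+\frac{\ell-2}{32\lambda},\qquad n=\frac{4^\ell-1}{3}.
\]
Thus the order $\log n$ in Theorem \ref{t1} is exact for this law even with unit weights.
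\end{example}

\begin{example}[Symmetry is needed]
Let manipulator $i$ sense only node $i-1$. Lemma \ref{l2} with $\ell=n$ gives an initial state for which (\ref{relay}) has $T\ge T^*+(n-2)/(32\lambda)$. So the $O(\log n)$ bound for this law does not extend to directed graphs.
\end{example}

\section{Conclusion}

For speed-limited manipulators on an undirected graph, following a uniformly slower leader of bounded acceleration, a memoryless relay changes formation exactly within an additive logarithm of the minimum time. It needs neither communication nor knowledge of the network. On weighted graphs, no common monotone memoryless feedback followed by the same speed limiter has a better worst-case order. Dwell times for switching formations and graphs follow, as does a bounded-torque version for uncertain dynamics with known bounds. It remains open whether the lower bound holds for all monotone feedbacks when the weights are one, and whether a nonmonotone memoryless law can make the excess independent of the network.

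\end{document}
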